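# Optimal selling time beyond the first-order approach: a buyer who searches with recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with commitment chooses when to sell one object to a buyer whose private value is the best of the independent draws he has made so far. The rule given by the first-order approach is in general not implementable here, because the buyer can pass off an old draw as a new one. When the draws have a common regular distribution, we solve the problem with all incentive constraints, over all randomized mechanisms, and for any finite or infinite horizon. An entry fee with a single path of posted prices is optimal. Every optimal mechanism follows the one-step look-ahead rule in which the period-$t$ information rent is the inverse hazard rate divided by $t$. For nonidentical draws that do not improve after the second period, we give a monotonicity condition under which the analogous tariff is optimal, and a partial converse. With several independent buyers, each drawing from his own regular distribution, a finite deadline, and no discounting, entry fees followed by one auction are optimal.

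Keywords: optimal stopping, dynamic mechanism design, global incentive constraints, search with recall, posted prices

JEL Classification: C73; D42; D44; D82; D83

## 1 Introduction

A firm that considers buying a license or a site looks for uses of the asset while it waits. It finds one use in each period, remembers all of them, and adopts the best when it buys. Its value in period $t$ is thus $\theta_t=\max\{Y_1,\ldots,Y_t\}$, where the draws $Y_s$ are independent and private. We ask when, and through what mechanism, a revenue-maximizing seller should sell to such a buyer.

With public values this is the classical problem of search with recall. With private values it is a selling-time problem of the kind posed by Yoon (2021). He follows the first-order approach: he drops the global incentive constraints, solves the resulting relaxed problem, and gives conditions under which the solution is implementable. His analysis does not identify the optimum when the relaxed solution is not implementable. He also asks when posted prices suffice. We address both questions for search with recall.

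The difficulty is easy to describe. Let $\lambda$ be the inverse hazard rate of the first draw. The relaxed problem charges the information rent $\lambda(\theta_1)$ while the first draw remains the best, and charges nothing once it has been beaten. The relaxed rule therefore treats a new discovery better than an old one of the same value. The buyer can exploit this by hiding his first draw and announcing it later.

We show that the seller does best by ignoring the age of a discovery. Let $\ell_t(x)$ be the loss of surplus from waiting one more period at value $x$. If the draws have a common distribution that is regular in the sense of Myerson (1981), then every optimal mechanism sells, with probability one, in the first period in which
$$\ell_t(\theta_t)\ \geq\ \frac{\lambda(\theta_t)}{t}\,\ell_t'(\theta_t).$$
The factor $1/t$ is the probability that the best of $t$ draws is the first. An entry fee and one price path, both explicit, implement this rule. Lotteries, menus of options, and continuing communication add nothing. The sale is never earlier than is efficient. With an infinite horizon and an interior efficient cutoff, the distortion of the cutoff vanishes at rate $1/t$.

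Theorem 1 proves this for a wider class, in which the draws may have different distributions. The term $\lambda(\theta_t)/t$ then becomes the expected rent given the current value. The theorem requires that draws do not improve after the second period and that certain explicit functions are decreasing. Proposition 3 shows that the latter condition is necessary at the interior cutoffs of the tariff. Theorem 2 gives an optimal auction for several buyers when there is a deadline and no discounting.

The main step is a bound on the revenue of every incentive compatible mechanism. A buyer can hide a draw for any number of periods. We use the corresponding constraints to move rent from the histories in which a value is drawn first to those in which it is drawn later. A suitable schedule for these moves makes the bound tight in all periods at once.

The first-order approach was developed by Courty and Li (2000), Eső and Szentes (2007), and Pavan *et al.* (2014), among others. Board (2007) applies it to the sale of options. Kruse and Strack (2015) show that cutoff rules can be implemented by prices that depend only on time, and our price formula is an instance of their idea. The use of multipliers on incentive constraints to construct new virtual valuations follows Cai *et al.* (2016). What is new here is the construction of the multipliers over time and the resulting optimality proof.

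Less is known when the first-order approach fails. Battaglini and Lamba (2019) show that failure is common when types are persistent. Li and Shi (2025) study randomization in a two-period model with finitely many initial types. Yang (2026) gives conditions under which a nonrefundable price is optimal in two-period screening. In Lu and Wang (2021) and Hu and Xiao (2025), the buyer searches for outside alternatives.

The closest work is Krasikov and Lamba (2026). Their buyer's value is redrawn at Poisson times, and the good is consumed at a fixed date. They handle the global constraints and show that a membership fee with a price path is optimal among deterministic mechanisms. We study a different process, let the seller choose the date of allocation, and allow all randomized mechanisms. We are not aware of a published exact solution of a selling-time problem with a continuum of values, an arbitrary horizon, and randomization in which the first-order approach fails.

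Section 2 sets out the model. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in Appendices A and B.

## 2 The model and the complete-information benchmark

The periods are $t=1,\ldots,T$, where $2\le T\le\infty$. The discount factor is $\delta\in(0,1]$, with $\delta<1$ if $T=\infty$. The seller has one object, which is worth zero to her. Both parties are risk neutral. Receiving the object in period $t$ is worth
$$\theta_t=\max\{Y_1,\ldots,Y_t\}$$
to the buyer.

The draws $Y_t$ are independent and have bounded means. They lie between $\underline\theta$ and $\overline\theta$, where $0\le\underline\theta<\overline\theta\le\infty$. The distribution $F_t$ of $Y_t$ has a continuous positive density $f_t$ on $(\underline\theta,\overline\theta)$. It has no atoms, except that for $t\ge2$ it may have one at $\underline\theta$, which represents an unsuccessful search.

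We write $\theta^t=(\theta_1,\ldots,\theta_t)$, and $E_t$ for expectation given the first $t$ draws. Monotonicity is weak unless stated otherwise, and conditions on functions of the value refer to $(\underline\theta,\overline\theta)$. When $T<\infty$, every object dated $T+1$, including $F_{T+1}$, is zero.

Let $q_t$ be the probability of sale in period $t$, as a function of the first $t$ draws, and let $Q_t=q_1+\cdots+q_t\le1$. Let $X_t$ be any adapted process with $\sum_t\delta^{t-1}E|X_t|<\infty$. Summation by parts gives
$$E\sum_t\delta^{t-1}q_tX_t=E\sum_t\delta^{t-1}Q_t\,(X_t-\delta E_tX_{t+1}).\tag{1}$$
For $X_t=\theta_t$, the term in parentheses is $\ell_t(\theta_t)$, where
$$\ell_t(x)=x-\delta E\max\{x,Y_{t+1}\}\quad(t<T),\qquad \ell_T(x)=x.$$
Note that $\ell_t'(x)=1-\delta F_{t+1}(x)>0$.

**Assumption 1.** (No improvement in search) $F_t\le F_{t+1}$ for $2\le t<T$.

The assumption places no restriction on $F_1$. It implies $\ell_t\le\ell_{t+1}$, so $\ell_t(\theta_t)$ stays nonnegative once it becomes nonnegative. The right side of (1) can then be maximized term by term. This is the monotone case of Chow *et al.* (1971). Let $c_t^0=\inf\{x:\ell_t(x)\ge0\}$, where the infimum of an empty set of values is $\overline\theta$.

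**Proposition 1.** *Under Assumption 1, surplus is maximized by selling in the first period $\tau^0$ in which $\theta_t\ge c_t^0$.*

The ratio $\alpha_t=\ell_t/\ell_t'$ will measure the largest information rent at which selling now is as good as selling next period.

**Lemma 1.** *Suppose that Assumption 1 holds and $\alpha_t(x)\ge0$.*

*(a) For $y>x$, we have $\alpha_t(y)-\alpha_t(x)\ge y-x$, strictly if $t<T$.*

*(b) If $t<T$, then $\alpha_{t+1}(x)\ge\alpha_t(x)$.*

## 3 Optimal stopping under global incentive constraints

### *3.1. Mechanisms and incentive compatibility*

Now let the draws be private. The seller commits to a mechanism, and the buyer decides whether to participate after seeing $\theta_1$.

In a direct mechanism the buyer submits an increasing sequence of reported values. Measurable functions $q_t$ and $\mu_t$ of the first $t$ reports give the probability of sale and the expected payment in period $t$. Both are averages over all of the seller's lotteries. Feasibility means that $q_t\ge0$ and $\sum_tq_t\le1$. Expected discounted payments under truthful reporting converge absolutely.

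Let $U_t(x;h)$ be the supremum of the buyer's expected payoff from period $t$ onward, over all reporting strategies, when his value is $x$ and his past reports are $h$. The mechanism is *incentive compatible* if, for every $t$, truthful reporting attains $U_t(\theta_t;\theta^{t-1})$ with probability one. It is *admissible* if it is feasible and incentive compatible and $U_1\ge0$. It is *optimal* if it maximizes expected revenue among admissible mechanisms.

By the revelation principle (Myerson, 1986), any mechanism together with a best response of the buyer yields the same outcome as an incentive compatible direct mechanism. The seller plays the best response on the buyer's behalf. If it depends on draws below the current value, she generates them from their conditional distribution. Concealing the outcomes of her lotteries only removes deviations. Our upper bounds therefore apply to all mechanisms.

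Define
$$D_t(z;h)=\sum_{s\ge t}\delta^{s-t}F_{t+1}(z)\cdots F_s(z)\,q_s(h,z,\ldots,z),$$
where an empty product is one. Then $0\le D_t\le1$ and
$$D_t(z;h)=q_t(h,z)+\delta F_{t+1}(z)D_{t+1}(z;h,z).\tag{2}$$
The next lemma gives the envelope formula and the downward half of the integral monotonicity condition of Pavan *et al.* (2014). We prove it directly, since the transition law has an atom at the current value.

**Lemma 2.** *Every admissible mechanism satisfies*
$$E\,U_1(\theta_1)=U_1(\underline\theta)+\int_{\underline\theta}^{\overline\theta}(1-F_1(z))D_1(z)\,dz.\tag{3}$$
*Moreover, with probability one, for every $t$ and every $y>\theta_t$,*
$$\int_{\theta_t}^yD_t(z;\theta^{t-1})\,dz\ \ge\ \int_{\theta_t}^y\bigl[q_t(\theta^t)+\delta F_{t+1}(z)D_{t+1}(z;\theta^t)\bigr]dz.\tag{4}$$

### *3.2. The relaxed problem and the average rent*

Let $\lambda=(1-F_1)/f_1$. In the terminology of Yoon (2021), the inherited information rent and the one-step advantage are
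$$r_t=\lambda(\theta_1)\,1\{\theta_t=\theta_1\},\qquad A_t(x,r)=\ell_t(x)-r\ell_t'(x).$$
Thus $A_t(x,r)\ge0$ exactly when $\alpha_t(x)\ge r$. The integral in (3) equals $E\sum_t\delta^{t-1}q_tr_t$, and $E_tr_{t+1}=r_tF_{t+1}(\theta_t)$. Since revenue is surplus less the buyer's payoff, (1) shows that it equals
$$E\sum_t\delta^{t-1}q_t(\theta_t-r_t)-U_1(\underline\theta)=E\sum_t\delta^{t-1}Q_tA_t(\theta_t,r_t)-U_1(\underline\theta).\tag{5}$$

The relaxed problem sets $U_1(\underline\theta)=0$ and maximizes (5) over all feasible allocations. By Lemma 1, $A_t(\theta_t,r_t)$ stays nonnegative once it becomes nonnegative. Under Assumption 1, the relaxed value is therefore
$$\Pi^R=\sum_t\delta^{t-1}E\bigl[A_t(\theta_t,r_t)^+\bigr].$$
Lowering the first report while holding later reports fixed removes the rent $r_t$. This is the opposite of the monotone rent propagation that Yoon (2021) assumes for implementation.

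Define
$$\eta_t=\frac{f_t}{F_t},\qquad H_t=\eta_1+\cdots+\eta_t,\qquad k_0=\frac{1-F_1}{F_1},$$
with $H_0=0$. The event that $\theta_t=x$ and that this value was drawn in period $s\le t$ has density $F_1(x)\cdots F_t(x)\eta_s(x)$. Hence, given $\theta_t=x$, the value was drawn in period $s$ with probability $\eta_s(x)/H_t(x)$. The *average rent* is
$$\bar r_t(x)=E[r_t\mid\theta_t=x]=\frac{k_0(x)}{H_t(x)}.$$
It is positive and strictly decreasing in $t$. For identically distributed draws, $\bar r_t=\lambda/t$.

If $Q_t$ depends only on $\theta_t$, we may replace $r_t$ by $\bar r_t(\theta_t)$ on the right side of (5). A general mechanism conditions on the whole history, so another argument is needed.

### *3.3. A family of revenue bounds*

Let $k_1,k_2,\ldots$ be decreasing functions with $k_0\ge k_1\ge k_2\ge\cdots\ge0$. Set $a_s=(k_{s-1}-k_s)/\eta_s$. Let $\rho_t=a_s(\theta_t)$, where $s\le t$ is the period in which the current value was drawn. Define
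$$R_t=\rho_t+\int_{\theta_t}^{\overline\theta}k_t(z)\,dz,\qquad N_t=A_t(\theta_t,\rho_t)-\int_{\theta_t}^{\overline\theta}k_t(z)\ell_t'(z)\,dz.$$

**Lemma 3.** *For any such functions, $N_t=\theta_t-R_t-\delta E_t[\theta_{t+1}-R_{t+1}]$, and the revenue of every admissible mechanism is at most*
$$E\sum_t\delta^{t-1}q_t(\theta_t-R_t)=E\sum_t\delta^{t-1}Q_tN_t.\tag{6}$$

One may think of $k_0(z)$ as a stock of rent attached to the value $z$. A buyer who reaches $z$ in period $s$ is charged $a_s(z)$, and $k_t(z)$ is the stock left after period $t$. The remaining stock is carried by the reports below $z$, since each could come from a buyer who is hiding $z$. Formally, $-dk_t(y)$ is the multiplier on (4), which explains why $k_t$ must be decreasing. The relaxed problem is the case $k_1=0$, in which the whole stock is spent in the first period.

### *3.4. The optimal mechanism*

Define
$$S_t=\{x:\alpha_t(x)\ge\bar r_t(x)\},\qquad c_t=\inf S_t.$$
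Under Assumption 1 the sets $S_t$ increase with $t$, so the cutoffs $c_t$ decrease. Let $\tau$ be the first period in which $\theta_t\ge c_t$, with no sale if there is none. The *tariff* charges an entry fee $p_0$ in period 1 and then lets the buyer purchase in any period $t$ at the price $p_t$, where
$$p_t=\sum_{s\ge t}\delta^{s-t}\ell_s(c_s),\qquad p_0=\sum_t\delta^{t-1}E\bigl[(\ell_t(\theta_t)-\ell_t(c_t))^+\mid\theta_1=\underline\theta\bigr].\tag{7}$$

To match the tariff with the bound (6), we charge each value enough to make waiting worthwhile, until its stock runs out. Specifically, set
$$a(x)=\sup_t\,\min\{\alpha_t(x)^+,\bar r_t(x)\},\qquad k_t(x)=\bigl(k_0(x)-a(x)H_t(x)\bigr)^+.\tag{8}$$
These functions depend only on the primitives.

**Assumption 2.** (Decreasing rent stock) For every $t$, the function $k_t$ in (8) is decreasing.

**Theorem 1.** *Under Assumptions 1 and 2, the tariff (7) is optimal among all mechanisms, including randomized ones. It sells in period $\tau$ and earns*
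$$\Pi^*=\sum_t\delta^{t-1}E\bigl[A_t(\theta_t,\bar r_t(\theta_t))^+\bigr].$$
*If, in addition, $\alpha_t\ne\bar r_t$ almost everywhere for each $t$, then every optimal mechanism has the sale time $\tau$ with probability one.*

The optimal revenue is thus obtained from $\Pi^R$ by conditioning on the current value before taking the positive part. The next result derives Assumption 2 from regularity of the averaged virtual valuations.

**Proposition 2.** *Suppose that Assumption 1 holds and $x-\bar r_t(x)$ is increasing for every $t$. Then Assumption 2 holds in each of the following cases:*

*(i) $T=\infty$ and $F_2=F_3=\cdots$;*

*(ii) $H_s/H_t$ is increasing whenever $s<t$.*

**Corollary 1.** *Suppose that the draws are identically distributed and $x-\lambda(x)$ is increasing. Then the tariff is optimal. With probability one, every optimal mechanism sells in the first period in which*
$$\ell_t(\theta_t)\ge\frac{\lambda(\theta_t)}{t}\,\ell_t'(\theta_t).$$
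*If $T=\infty$, the prices $p_1,p_2,\ldots$ are decreasing. If, moreover, the efficient cutoff $c^0$ is interior, then $t\,(c_t-c^0)\to\lambda(c^0)$.*

The only shape restriction in the corollary is the regularity condition of static monopoly. The rate $1/t$ contrasts with the geometric rate in the autoregressive example of Yoon (2021).

**Corollary 2.** *Under Assumptions 1 and 2, $\tau\ge\tau^0$ for every realization. Moreover, $\Pi^*<\Pi^R$ if and only if $0<\alpha_t(x)<\lambda(x)$ for some $t\ge2$ and some $x$. This is always the case when $\underline\theta=0$.*

When $\Pi^*<\Pi^R$, no solution of the relaxed problem is implementable. The conclusion that private information delays the sale nevertheless survives.

### *3.5. A partial converse*

Assumption 2 requires $k_s$ to decrease everywhere. For the tariff to be optimal, $k_s$ must at least decrease across the interior cutoffs of the periods after $s$.

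**Proposition 3.** *Suppose that Assumption 1 holds and every $S_t$ is an upper interval. Suppose that, for some $s<u<t$, the cutoffs $c_u$ and $c_t$ are interior and $k_s(c_u)>k_s(c_t)$. Then the tariff is not optimal. The seller earns strictly more by offering a choice between two price paths in period $s$.*

The second path raises the cutoff in period $t$ and lowers it in period $u$, in proportions that leave the buyer's payoff unchanged. The numbers $k_s(c_t)$ and $k_s(c_u)$ measure the surplus lost and gained.

### *3.6. Several buyers*

Let there be $n$ buyers, each as in Section 2, with all draws independent. A subscript $i$ marks the objects of buyer $i$. The seller may sell in any period and disclose any information about past reports. The buyers play a Bayesian equilibrium and decide on participation in period 1. Let $\phi_i(x)=x-\bar r_{iT}(x)$.

**Theorem 2.** *Let $\delta=1$ and $T<\infty$. Suppose that, for every $i$, the function $\phi_i$ is increasing and $k_{i0}(1-H_{it}/H_{iT})$ is decreasing for every $t$. Then the optimal revenue is*
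$$E\max\{0,\phi_1(\theta_{1T}),\ldots,\phi_n(\theta_{nT})\}.$$
*It is attained by a fixed entry fee for each buyer, followed by one auction in period $T$ that awards the object to a buyer with the highest nonnegative $\phi_i(\theta_{iT})$. The hypotheses hold if each buyer's draws are identically distributed and regular, in which case $\phi_i(x)=x-\lambda_i(x)/T$.*

For symmetric buyers with identical regular draws, this is a second-price auction with a reserve price and a common entry fee. In contrast with the handicap auction of Eső and Szentes (2007), it asks nothing about the initial values.

## 4 Applications and examples

The first two examples illustrate the solution. The third shows that regular averaged virtual valuations alone do not make the tariff optimal.

**Example 1.** (Uniform draws) Let every draw be uniform on $[0,1]$, and let $T=\infty$. Then $\ell_t(x)=x-\delta(1+x^2)/2$ and $\bar r_t(x)=(1-x)/t$. Corollary 1 gives
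$$c_t=\frac{t+1+\delta-\sqrt{(t+1)^2(1-\delta^2)-2\delta(1-\delta)}}{\delta(t+2)}.$$
For $\delta=.8$, the efficient cutoff is $.5$, while $c_1,c_2,c_3$, and $c_{10}$ are approximately $.73$, $.65$, $.62$, and $.54$. The relaxed rule would apply the cutoff $.73$ to the first draw forever and the cutoff $.5$ to every later draw.

If instead $\delta=1$ and $T<\infty$, the sale occurs in period $T$ when $\theta_T$ is at least the price $1/(T+1)$. For $T=2$, the price is $1/3$, the entry fee is $2/9$, and $\Pi^*=14/27$. The relaxed value is $13/24$.

**Example 2.** (Declining search intensity) Let $F_1$ be regular and $F_t=F_1^{\,n_t}$, where $n_1=1$ and $n_2\ge n_3\ge\cdots>0$. For integer $n_t$, the buyer examines $n_t$ uses in period $t$. The ratios $H_s/H_t$ are constant, and
$$\bar r_t=\frac{\lambda}{n_1+\cdots+n_t}.$$
Proposition 2(ii) applies, so the tariff is optimal. The rent is scaled by the share of the search that was completed before contracting.

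**Example 3.** (A menu that beats the tariff) Let $T=3$ and $\delta=.8$. On $[0,1]$, let $F_1(x)=x$ and $F_2(x)=F_3(x)=(1+x^{10})/2$. With $\xi(x)=10x^{10}/(1+x^{10})$, we have
$$\bar r_t(x)=\frac{1-x}{1+(t-1)\xi(x)},\qquad \alpha_2(x)=x-\frac{20(1-x^{11})}{11(3-2x^{10})},\qquad\alpha_3(x)=x.$$
Each $\bar r_t$ is decreasing, so each $x-\bar r_t(x)$ is increasing and each $S_t$ is an upper interval. Solving $\alpha_t=\bar r_t$ gives $c_2\approx.757$ and $c_3\approx.496$. At these cutoffs,
$$k_1(c_t)=\frac{1-c_t}{c_t}\cdot\frac{(t-1)\xi(c_t)}{1+(t-1)\xi(c_t)}.$$
Thus $k_1(c_2)\approx.118$ exceeds $k_1(c_3)\approx.018$. By Proposition 3, an initial menu of two price paths earns more than the tariff.

## 5 Discussion

For a buyer who searches with recall from a regular distribution, the selling-time problem has an explicit solution even though the first-order approach fails. The global constraints spread the initial information rent over all histories that lead to the same value. The seller then has no use for the history, and posted prices with an entry fee are enough.

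The analysis has limits. The entry fee relies on participation being required only in the first period. Assumption 2 and Proposition 3 leave a gap between the cutoffs, and we have not found the optimum in cases such as Example 3. With several buyers, we have not solved the discounted problem. Finally, the proof of Lemma 3 uses the fact that values never fall, so a process with bad news would need different multipliers.

## Appendix A: Incentive compatibility and the revenue bound

**Proof of Lemma 2:** Fix a period $t$ and past reports $h$. A plan specifies the current report, and each later report as a function of the later draws. The set of plans does not depend on the current value $x$. A plan yields
$$E\sum_{s\ge t}\delta^{s-t}\bigl[\max\{x,Y_{t+1},\ldots,Y_s\}\,q_s-\mu_s\bigr],$$
which is convex and 1-Lipschitz in $x$. The supremum $U_t(\cdot\,;h)$ has the same properties when it is finite, as it is for almost every truthful history.

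Consider the plan that is truthful for an interior value $z$. The derivative of its payoff at $x=z$ is $D_t(z;h)$. Indeed, the maximum responds to $x$ only when $Y_{t+1},\ldots,Y_s$ are below $z$, and on that event the reports from $t$ to $s$ all equal $z$. If the plan is optimal at $z$, its payoff touches $U_t(\cdot\,;h)$ from below there. Since $f_t$ is positive, incentive compatibility gives, for almost every $\theta^{t-1}$,
$$U_t'(z;\theta^{t-1})=D_t(z;\theta^{t-1})\quad\text{for almost every }z>\theta_{t-1},\tag{A1}$$
where $\theta_0=\underline\theta$. Integrating (A1) for $t=1$ gives (3).

A buyer with value $y\ge\theta_t$ can report $\theta_t$. Hence
$$U_t(y;\theta^{t-1})\ge y\,q_t(\theta^t)-\mu_t(\theta^t)+\delta E_t\,U_{t+1}(\max\{y,Y_{t+1}\};\theta^t).$$
With probability one, equality holds at $y=\theta_t$. Both sides are Lipschitz in $y$. By (A1), their derivatives are almost everywhere the two integrands in (4). Subtracting the equality at $\theta_t$ gives (4). *Q.E.D.*

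**Proof of Lemma 3:** Let $g$ be bounded and measurable. With conditional probability $F_{t+1}(\theta_t)$, the value does not change and $\rho_{t+1}=\rho_t$. Otherwise the value moves to some $z>\theta_t$ and $\rho_{t+1}=a_{t+1}(z)$. For $z>\theta_t$, the event $\theta_{t+1}<z$ has conditional probability $F_{t+1}(z)$. Since $a_{t+1}f_{t+1}+k_{t+1}F_{t+1}=k_tF_{t+1}$, we obtain
$$E_t\Bigl[\rho_{t+1}g(\theta_{t+1})+\int_{\theta_{t+1}}^{\overline\theta}k_{t+1}g\,dz\Bigr]=\rho_tF_{t+1}(\theta_t)g(\theta_t)+\int_{\theta_t}^{\overline\theta}k_tF_{t+1}g\,dz.\tag{A2}$$
Similarly, $a_1f_1+k_1F_1=1-F_1$ gives
$$E\Bigl[\rho_1g(\theta_1)+\int_{\theta_1}^{\overline\theta}k_1g\,dz\Bigr]=\int_{\underline\theta}^{\overline\theta}(1-F_1)g\,dz.\tag{A3}$$
Taking $g=1$ yields the stated formula for $N_t$. It also shows that $ER_t\le ER_1<\infty$, so the equality in (6) follows from (1).

Now define the nonnegative variable
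$$\Psi_t=\rho_tD_t(\theta_t;\theta^{t-1})+\int_{\theta_t}^{\overline\theta}k_t(z)D_t(z;\theta^{t-1})\,dz.$$
Since $k_t$ is decreasing, for each $\kappa>0$ the set $\{z>\theta_t:k_t(z)>\kappa\}$ is empty or is an interval with left endpoint $\theta_t$. Apply (4) on this interval and integrate over $\kappa$. This gives
$$\int_{\theta_t}^{\overline\theta}k_t(z)D_t(z;\theta^{t-1})\,dz\ge\int_{\theta_t}^{\overline\theta}k_t(z)\bigl[q_t(\theta^t)+\delta F_{t+1}(z)D_{t+1}(z;\theta^t)\bigr]dz.$$
Expand the first term of $\Psi_t$ by (2), and use (A2) with $g=D_{t+1}(\cdot\,;\theta^t)$. With probability one,
$$\Psi_t\ge q_tR_t+\delta E_t\Psi_{t+1}.$$
Iterating and using $\Psi_t\ge0$, we get $E\Psi_1\ge E\sum_t\delta^{t-1}q_tR_t$. By (A3), (3), and participation, $E\,U_1(\theta_1)\ge E\Psi_1$. Revenue is $E\sum_t\delta^{t-1}q_t\theta_t-E\,U_1(\theta_1)$, so it is at most (6). *Q.E.D.*

## Appendix B: The remaining proofs

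**Proof of Lemma 1:** Part (a) is immediate for $t=T$. For $t<T$, the function $\ell_t$ is strictly concave, so $\ell_t(y)>\ell_t(x)+(y-x)\ell_t'(y)$. Divide by $\ell_t'(y)$, and use $\ell_t(x)\ge0$ and $\ell_t'(y)\le\ell_t'(x)$.

For (b) with $t+1<T$, Assumption 1 gives $\ell_{t+1}\ge\ell_t$ and $0<\ell_{t+1}'\le\ell_t'$. For $t+1=T$, the identity $\ell_t(x)=x\ell_t'(x)-\delta\int_x^{\overline\theta}y\,dF_{t+1}(y)$ gives $\alpha_t(x)\le x=\alpha_T(x)$. *Q.E.D.*

**Proof of Theorem 1:** *Step 1: The function $a$.* We claim that
$$\bar r_t\le a\le\alpha_t\ \text{ on }S_t,\qquad \alpha_t\le a<\bar r_t\ \text{ off }S_t.\tag{B1}$$
The two lower bounds come from term $t$ of the supremum in (8). By Lemma 1(b), each term with index $s\le t$ is at most $\alpha_t^+$. Each term with index $s>t$ is at most $\bar r_{t+1}<\bar r_t$. These two facts give the upper bounds.

Since $k_t=k_0(1-a/\bar r_t)^+$, the function $k_t$ is zero on $S_t$ and positive elsewhere. Assumption 2 therefore makes $S_t$ an upper interval.

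*Step 2: The revenue of the tariff.* This step uses only Assumption 1 and the fact that each $S_t$ is an upper interval.

We first check that the prices are finite. If $\delta<1$ or $t=T$, there is an interior $x$ with $\ell_t(x)>0$. Then
$$\int_x^{\overline\theta}\bigl[\ell_tf_1-(1-F_1)\ell_t'\bigr]dz=\ell_t(x)(1-F_1(x))>0.$$
Hence $\alpha_t>\lambda\ge\bar r_t$ somewhere, and $0\le\ell_t(c_t)\le c_t<\overline\theta$. If $\delta=1$ and $t<T$, then $S_t$ is empty and $\ell_t(c_t)=0$, read as a limit when $\overline\theta=\infty$. Since the cutoffs decrease, the series in (7) converge.

Apply (1) to $X_t=\theta_t-p_t$. Gross of the fee, any purchasing strategy gives the buyer
$$E\sum_t\delta^{t-1}Q_t\bigl[\ell_t(\theta_t)-\ell_t(c_t)\bigr].$$
Each term is maximized by $Q_t=1\{\theta_t\ge c_t\}$. This choice is feasible because values increase and cutoffs decrease. The same argument applies from any period and any value, so buying at $\tau$ is optimal. The resulting payoff increases in $\theta_1$, and the fee makes it zero at $\underline\theta$. The associated direct mechanism is therefore admissible. Conditioning on $\theta_t$ in (5) shows that its revenue is $\Pi^*$.

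*Step 3: The upper bound.* Apply Lemma 3 to the functions in (8). They satisfy $a_s\le a$, with equality wherever $k_s>0$.

Suppose that $\theta_t<c_t$. Then $k_s(\theta_t)>0$ for every $s\le t$, so $\rho_t=a(\theta_t)\ge\alpha_t(\theta_t)$ by (B1). Also $k_t>0$ on $(\theta_t,c_t)$. Hence $N_t<0$.

Suppose that $\theta_t>c_t$. Then $k_t$ vanishes above $\theta_t$, and $\rho_t\le a(\theta_t)\le\alpha_t(\theta_t)$. Hence $N_t=A_t(\theta_t,\rho_t)\ge0$. Moreover, for $x>c_t$,
$$E[\rho_t\mid\theta_t=x]=\sum_{s\le t}\frac{a_s(x)\eta_s(x)}{H_t(x)}=\frac{k_0(x)-k_t(x)}{H_t(x)}=\bar r_t(x).$$
The event $\theta_t=c_t$ has probability zero. Thus every admissible mechanism earns at most
$$E\sum_t\delta^{t-1}Q_tN_t\le E\sum_t\delta^{t-1}1\{\theta_t>c_t\}N_t=\Pi^*.\tag{B2}$$

*Step 4: Uniqueness of the sale time.* Consider any optimal mechanism. Equality holds in (B2). With probability one, therefore, $Q_t=0$ when $\theta_t<c_t$, and $Q_t=1$ when $N_t>0$. On $S_t$, (B1) gives
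$$a_t\eta_t=k_{t-1}\le k_0-\bar r_tH_{t-1}=\bar r_t\eta_t.$$
Under the additional hypothesis, $a_t\le\bar r_t<\alpha_t$ almost everywhere on $S_t$. So $Q_t=1$ almost surely when $\theta_t>c_t$ and this value is drawn in period $t$.

It remains to treat values drawn earlier. Fix $t$. For $s\le t$ and $z>c_t$, let $m=m_s(z)$ be the first period from $s$ onward with $z>c_m$. We claim that
$$q_m(\theta^{s-1},z,\ldots,z)=1\tag{B3}$$
for almost every $\theta^{s-1}$ with $\theta_{s-1}<c_{s-1}$ and almost every $z>\max\{\theta_{s-1},c_t\}$. For $s=1$ there is no condition on the history.

The preceding paragraph proves (B3) when $z>c_s$, and so proves it for $s=t$. Let $s<t$, suppose that the claim holds for $s+1$, and let $J=(\max\{\theta_{s-1},c_t\},c_s)$. A value remains constant for any finite number of periods with positive probability. Hence, for almost every $z\in J$, no sale occurs before $m$ along the constant path, and
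$$D_s(z;\theta^{s-1})\le D^*(z):=\delta^{m-s}F_{s+1}(z)\cdots F_m(z).$$
Since $0<\delta F_j(z)<1$ in every period $j$, equality holds only if (B3) does.

For almost every $x\in J$, we have $q_s(\theta^{s-1},x)=0$. The induction hypothesis gives $\delta F_{s+1}(z)D_{s+1}(z;\theta^{s-1},x)=D^*(z)$ for almost every $z\in J$ above $x$. By (4),
$$\int_x^yD_s(z;\theta^{s-1})\,dz\ge\int_x^yD^*(z)\,dz$$
for every $y\in J$ above $x$. Letting $x$ and $y$ approach the ends of $J$ shows that $D_s=D^*$ almost everywhere on $J$. This completes the induction.

On the event $\tau=t$, apply (B3) with $s$ equal to the period in which $\theta_t$ was drawn. Then $m=t$, so $q_t=1$ almost surely. If $\theta_t<c_t$ for all $t$, there is almost surely no sale. *Q.E.D.*

**Proof of Proposition 2:** We first show that $\min\{1,\alpha_t^+/\bar r_s\}$ is increasing for all $s$ and $t$. It suffices to compare $x$ and $x+d$, where $d>0$ and $\alpha_t(x)>0$. Lemma 1(a) and the hypothesis give
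$$\frac{\alpha_t(x+d)}{\bar r_s(x+d)}\ge\frac{\alpha_t(x)+d}{\bar r_s(x)+d}\ge\min\Bigl\{1,\frac{\alpha_t(x)}{\bar r_s(x)}\Bigr\}.$$

Now $k_s=k_0(1-\min\{1,a/\bar r_s\})$, and $k_0$ is decreasing. So it suffices to show that $\min\{1,a/\bar r_s\}$ is increasing. In case (i), $\alpha_t=\alpha_1$ for every $t$, so $a=\min\{\alpha_1^+,\bar r_1\}$. Since $\bar r_1\ge\bar r_s$, we have $\min\{1,a/\bar r_s\}=\min\{1,\alpha_1^+/\bar r_s\}$. In case (ii),
$$\min\{1,a/\bar r_s\}=\sup_t\,\min\{1,\ \alpha_t^+/\bar r_s,\ H_s/H_t\}.$$
The last entry is increasing for $t>s$ and is at least one for $t\le s$. Every term of the supremum is therefore increasing. *Q.E.D.*

**Proof of Corollary 1:** Assumption 1 holds, and $H_s/H_t=s/t$. The function
$$x-\lambda(x)/t=(x-\lambda(x))/t+(1-1/t)x$$
is increasing, strictly so for $t\ge2$. Proposition 2 gives Assumption 2. By Lemma 1(a) and $T\ge2$, the difference $\alpha_t-\bar r_t$ is strictly increasing on $\{\alpha_t\ge0\}$. It vanishes at most once, so both parts of Theorem 1 apply.

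If $T=\infty$, then $\ell_t=\ell$ for all $t$, and the prices decrease because the cutoffs do. Every $x>c^0$ eventually belongs to $S_t$, so $c_t\downarrow c^0$. If $c^0$ is interior, then $\ell(c^0)=0$ and
$$\lambda(c_t)/t=\ell(c_t)/\ell'(c_t)=(c_t-c^0)(1+o(1)).$$
*Q.E.D.*

**Proof of Corollary 2:** We have $\ell_t>0$ on $S_t$, so $c_t\ge c_t^0$ and $\tau\ge\tau^0$.

For $t\ge2$, given $\theta_t=x$, the rent $r_t$ takes each of the values $0$ and $\lambda(x)$ with positive probability. Jensen's inequality for $A_t(x,r_t)^+$ is strict exactly when $0<\alpha_t(x)<\lambda(x)$. The set of such $x$ is open, which proves the equivalence.

Let $\underline\theta=0$. If $T<\infty$, the function $x(1-F_1(x))$ has a positive derivative somewhere, and there $0<\alpha_T(x)<\lambda(x)$. If $T=\infty$, then $\ell_2(0)<0$, so $\ell_2$ has an interior root. The required inequalities hold for $t=2$ just above this root. *Q.E.D.*

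**Proof of Proposition 3:** At an interior cutoff $c_j$, continuity and (B1) give $\alpha_j=\bar r_j=a$. The proof of (B1) did not use Assumption 2. Two consequences follow. First, for $s<j$,
$$k_s(c_j)=\alpha_j(c_j)\bigl(H_j(c_j)-H_s(c_j)\bigr).\tag{B4}$$
Second, if $j<T$, then $\alpha_{j+1}(c_j)>\bar r_{j+1}(c_j)$, so $c_{j+1}<c_j$.

For $j>s$, let $w_j=\delta^{j-s}F_{s+1}\cdots F_j\,\ell_j'$. By Step 2 above, a buyer who waits in period $s$ with value $x$ has the continuation payoff
$$W(x)=\sum_{j>s}\delta^{j-s}E\bigl[(\ell_j(\theta_j)-\ell_j(c_j))^+\mid\theta_s=x\bigr].$$
Its derivative is $\sum_{j>s}w_j(x)1\{x>c_j\}$ almost everywhere.

For small $\varepsilon>0$, choose $\tilde c_t>c_t$ and $\tilde c_u<c_u$ such that
$$\int_{c_t}^{\tilde c_t}w_t\,dz=\int_{\tilde c_u}^{c_u}w_u\,dz=\varepsilon.$$
Leave the other cutoffs unchanged. The new cutoffs are still decreasing, so the price formula in (7) implements them from period $s+1$ onward. Let $\tilde W$ be the associated continuation payoff. By the formula for the derivative, $\tilde W-W$ equals a constant $e$ below $c_t$ and is at most $e$ everywhere.

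Add to the tariff the right to switch to the new prices in period $s$ for the transfer $e$. No buyer gains from this right, and those with $\theta_s<c_t$ are indifferent. Let exactly these buyers switch. They have positive probability and have not yet bought. The buyer's payoff is unchanged, so the change in revenue equals the change in surplus. For each buyer who switches, the latter change, evaluated in period $s$, is
$$\int_{\tilde c_u}^{c_u}w_u\alpha_u(H_u-H_s)\,dz-\int_{c_t}^{\tilde c_t}w_t\alpha_t(H_t-H_s)\,dz.$$
Here we used (1) and the fact that $\theta_j$ has conditional density $F_{s+1}\cdots F_j\,(H_j-H_s)$ above $\theta_s$. By (B4), the change equals $\varepsilon[k_s(c_u)-k_s(c_t)]+o(\varepsilon)$, which is positive for small $\varepsilon$. *Q.E.D.*

**Proof of Theorem 2:** Take any mechanism and equilibrium. Let $q_{it}$ be the probability that buyer $i$ receives the object in period $t$, given all values up to $t$. Averaging his allocations and payments over the other buyers' values gives an admissible single-buyer mechanism. This is because the buyers are independent and he can always ignore what he learns about the others when choosing which values to imitate.

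Apply Lemma 3 with $k_{it}=k_{i0}(1-H_{it}/H_{iT})$. Then $a_{is}=\bar r_{iT}$ for every $s$, and $k_{iT}=0$. Hence $\theta_{iT}-R_{iT}=\phi_i(\theta_{iT})$. Since $\delta=1$, we have $\ell_{it}\le0$, and thus $N_{it}\le0$, for $t<T$. So $\theta_{it}-R_{it}$ is a submartingale. By independence, it remains one given the draws of all buyers. Total revenue is therefore at most
$$E\sum_{i,t}q_{it}(\theta_{it}-R_{it})\le E\sum_{i,t}q_{it}\,\phi_i(\theta_{iT})\le E\max\{0,\phi_1(\theta_{1T}),\ldots,\phi_n(\theta_{nT})\}.$$

To attain the bound, collect bids $b_i$ in period $T$. Award the object to the buyer with the highest nonnegative $\phi_i(b_i)$, breaking ties in a fixed order, and charge him the infimum of his winning bids. Each buyer's allocation increases in his bid, so truthful bidding is dominant. Set each entry fee equal to the buyer's expected payoff from the auction when his first draw is $\underline\theta$. Then all buyers are willing to enter. The allocation depends only on final values, so we may replace $r_{iT}$ by $\bar r_{iT}(\theta_{iT})$ on the left side of (5). Summing over buyers gives the bound.

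Finally, for identical regular draws, $\phi_i$ is increasing as in Corollary 1, and $k_{it}=k_{i0}(1-t/T)$ is decreasing. *Q.E.D.*
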